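# Foster Decomposition of Minimal Incrementally Dissipative Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal passive linear system is the parallel connection of a lossless system and an asymptotically stable one. We show that incremental dissipativity forces a similar decomposition on nonlinear systems. We consider smooth finite-dimensional systems that are controllable and have a minimal linearization along at least one trajectory. The supply function is quadratic, concave in the output, and involves every output direction, as for passivity and the $\mathcal L_2$-gain. No form or regularity of the storage function is assumed. If such a system is forward complete, then it is incrementally dissipative if and only if, in suitable global coordinates, it is the parallel connection of two systems. One is lossless and *linear*. The other is incrementally dissipative, and each of its finite trajectories extends to a globally attractive periodic one. Without forward completeness the dynamics still split locally, with a lossless part that is linear in its state. As an application, we determine all fully actuated mechanical systems that are incrementally passive from force to velocity near an equilibrium with nonsingular stiffness.

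## 1 Introduction

Much of the theory of passive *linear time-invariant* (LTI) systems rests on one structural fact. The imaginary poles of a positive real transfer matrix can be split off as a lossless system, and what remains is again positive real [1, 2, 10]. This is the first step of network synthesis. It also settles what passivity says about stability: the only obstruction to asymptotic stability is a bank of integrators and harmonic oscillators, in parallel with the rest of the system. For nonlinear systems, dissipativity in the sense of Willems [19] has no such consequence, since it admits arbitrarily complicated Hamiltonian dynamics.

Incremental dissipativity [15] and differential dissipativity [8, 17] compare arbitrary trajectories, and are therefore closer to the LTI notion. Verhoek, Koelewijn, Haesaert and Tóth [18] showed that the differential notion implies the incremental one for quadratic supply functions that are concave in the output, and derived convex tests for both. These tests are sufficient conditions. When they fail, a storage function of another form might still exist, a possibility that [18] explicitly leaves open for a Duffing oscillator. The underlying question, discussed in [9, 16], is which systems can be incrementally dissipative at all.

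The known obstructions concern special systems or special storage functions. Stability multipliers do not preserve incremental positivity [13], and an isolated capacitor is incrementally passive only if it is linear [4, 16]. In [3], it is argued from an example that incremental passivity of a port-Hamiltonian system calls for a quadratic Hamiltonian. For a Riemannian storage function, the input vector fields have to satisfy Killing and gradient conditions [9, 17]. Finally, an autonomous semigroup that is nonexpansive in a Hilbert norm acts by affine isometries on its limit sets [6]. To our knowledge, no decomposition theorem is available for incrementally dissipative systems, even with a quadratic storage function.

This paper provides one. We assume smoothness, controllability, minimality of the linearization along one trajectory, and a supply function as in [18] that involves the whole output. The main contributions are (i) a regional decomposition, which separates the modes that no input can damp and shows that their dynamics are linear in the state, (ii) for forward complete systems, a global decomposition into a lossless LTI system and a system that forgets its initial state under suitable periodic inputs, and (iii) the resulting restrictions on balance laws, mechanical ports and zero dynamics. All results hold for arbitrary storage functions. In particular, the flat metric that is assumed in [18, Lem. 9] turns out to be unavoidable on the lossless part.

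Section 2 fixes the setting and the assumptions. The two decompositions are proved in Section 3 and applied to passivity in Section 4. Section 5 contains examples, including the Duffing oscillator, and Section 6 concludes the paper.

**Notation.** Smooth means $\mathcal C^\infty$. Matrix notation on a manifold refers to local coordinates, and $\mathrm d\mu$ is the differential of $\mu$. The Lie bracket is $[X,Y]=(\partial_xY)X-(\partial_xX)Y$, and it acts column by column on matrices. Identities between signals hold almost everywhere. Subgradients of a function $W(x,\xi)$ are taken with respect to $\xi$.

## 2 Problem definition

We study systems

$$\Sigma:\quad \dot x=f(x,u),\qquad y=h(x,u),\tag{1}$$

with $f$ and $h$ smooth. The state space $\mathcal X$ is an $n$-dimensional manifold, for instance an open subset of $\mathbb R^n$. The input set $\mathcal U\subseteq\mathbb R^m$ is open and convex. An input is a piecewise continuous function on an interval $[0,T]$, $T\ge0$, with values in a compact subset of $\mathcal U$. A *trajectory* is a corresponding solution that stays in $\mathcal X$, and a *loop* is a trajectory with $x(T)=x(0)$. The system is *forward complete* if every input generates a trajectory from every state.

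Along a trajectory, the differential form of (1) is

$$\delta\dot x=A\,\delta x+B\,\delta u,\qquad \delta y=C\,\delta x+D\,\delta u,\tag{2}$$

where $A=\partial_xf$, $B=\partial_uf$, $C=\partial_xh$ and $D=\partial_uh$. Its solutions with piecewise continuous $\delta u$ are called *variations*. A variation with $\delta u=0$ is *free*, and is denoted by $\xi$.

For a fixed input, the *transition map* $\phi:x(0)\mapsto x(T)$ is a diffeomorphism between open sets. Its derivative $\Phi$ maps $\xi(0)$ to $\xi(T)$. For a loop, $\Phi$ is the *monodromy*, and its eigenvalues are the Floquet multipliers. An *adjoint solution* is a solution of $\dot p=-A^\top p$. It satisfies

$$\tfrac{\mathrm d}{\mathrm dt}\,p^\top\delta x=p^\top B\,\delta u.\tag{3}$$

The supply function is

$$s(u,y)=u^\top Qu+2u^\top Sy+y^\top Ry,\tag{4}$$

with $Q$ and $R$ symmetric. Passivity corresponds to $(Q,S,R)=(0,I,0)$, and an $\mathcal L_2$-gain bound $\gamma$ to $(\gamma^2I,0,-I)$.

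**Definition 1 (Incremental and differential dissipativity).** The system is *incrementally dissipative* if there is a real-valued $V_\Delta\ge0$ with $V_\Delta(x,x)=0$ such that all pairs of trajectories satisfy

$$V_\Delta(x(T),\tilde x(T))-V_\Delta(x(0),\tilde x(0))\le\int_0^Ts(u-\tilde u,y-\tilde y)\,\mathrm dt.\tag{5}$$

It is *differentially dissipative* if there is a real-valued $V_\delta\ge0$ with $V_\delta(x,0)=0$ such that all variations satisfy

$$V_\delta(x(T),\delta x(T))-V_\delta(x(0),\delta x(0))\le\int_0^Ts(\delta u,\delta y)\,\mathrm dt.\tag{6}$$

We call a trajectory *regular* if (2) is controllable and observable along it. This means that $B^\top p\equiv0$ implies $p=0$ for adjoint solutions, and $C\xi\equiv0$ implies $\xi=0$ for free variations. We use three assumptions.

- **A1** Every state can be steered to every other state.
- **A2** There is at least one regular trajectory.
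- **A3** $R\preceq0$ and $\ker S\cap\ker R=\{0\}$.

Assumptions A1 and A2 express minimality. They imply that there is a regular loop at every state (Lemma 18 in Appendix A). The second condition in A3 only excludes output directions that do not occur in (4).

The following property will take the place of asymptotic stability.

**Definition 2 (Forgetting system).** A forward complete system is *forgetting* if every trajectory is the initial part of a periodic solution that is locally exponentially stable and attracts all solutions with the same input.

**Remark 3 (Equilibria).** If the linearization at an equilibrium is controllable and observable, then A1 and A2 hold on a suitable open neighborhood of it, again by Lemma 18. Hence the results below that only need A1–A3 apply to arbitrarily small signals around such an equilibrium.

## 3 Main results

We first replace the given storage function by a canonical one. We then identify the variations along which it never decreases, and integrate them to coordinates.

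### 3.1 A canonical differential storage function

Both notions in Definition 1 imply

$$\int_0^Ts(\delta u,\delta y)\,\mathrm dt\ge0\quad\text{for all variations with }\delta x(0)=0.\tag{7}$$

For (6) this is immediate. For (5), apply $u$ and $u+\varepsilon\,\delta u$ from the same state, divide by $\varepsilon^2$, and let $\varepsilon\to0$. Following [19], define the available storage

$$W(x,\xi):=\sup\Big\{-\int_0^Ts(\delta u,\delta y)\,\mathrm dt\Big\},\tag{8}$$

where the supremum is over all trajectories from $x$ and all variations with $\delta x(0)=\xi$.

**Lemma 4 (Canonical storage function).** *Under A1–A3 and (7), $W$ is a differential storage function, and $\sqrt{W(x,\cdot)}$ is a norm for each $x$. Moreover, $W$ is lower semicontinuous, and locally in $x$ it lies between two positive multiples of $\|\xi\|^2$.*

**Proof.** Taking $T=0$ gives $W\ge0$, and (7) gives $W(x,0)=0$. Along a regular loop at $x$, steer $\delta x$ from $0$ to $\xi$, and let $a$ be the supply used. Applying (7) to this variation followed by any other gives $W(x,\xi)\le a<\infty$. Concatenation also gives (6).

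Since $R\preceq0$, each term in (8) is convex in $\xi$ for fixed $u$ and $\delta u$. So $W(x,\cdot)$ is convex. As $W(x,\lambda\xi)=\lambda^2W(x,\xi)$, its square root is a seminorm.

Suppose $W(x,\xi(0))=0$. Along a regular loop at $x$ we then have $\int s(\delta u,C\xi+\delta y)\,\mathrm dt\ge0$ whenever $\delta x(0)=0$. The choice $\delta u=0$ gives $RC\xi\equiv0$. The term linear in $\delta u$ must then vanish, so $SC\xi\equiv0$. By A3 and regularity, $\xi=0$.

Each term in (8) is continuous on the open set of pairs $(x,\xi)$ where it is defined. Hence $W$ is lower semicontinuous, which together with definiteness gives the local lower bound. Free variations do not increase $W$. For the family of trajectories in Lemma 18 we therefore have $W(x_\theta,\xi)\le W(x,\Phi_\theta^{-1}\xi)$, which is the local upper bound. ∎

The passage from incremental to differential dissipativity is known in other forms [11, 16]. What matters here is that it produces a norm. This norm need not be Euclidean or differentiable.

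### 3.2 Lossless variations

The next two lemmas compare the differential form with its adjoint, a device that goes back to [5].

**Lemma 5 (Equality in the dissipation inequality).** *Assume A1–A3 and (7). Let $\xi$ be a free variation with $W(x(T),\xi(T))=W(x(0),\xi(0))$. Then there is an adjoint solution $p$ such that*

$$RC\xi\equiv0,\qquad SC\xi\equiv B^\top p,\tag{9}$$

*and $2p(0)$ is a subgradient of $W$ at $(x(0),\xi(0))$.*

**Proof.** Inequality (6) gives $\int(C\xi)^\top RC\xi\,\mathrm dt\ge0$, so $RC\xi\equiv0$. Choose $p$ such that $2p(T)$ is a subgradient at $(x(T),\xi(T))$. For an arbitrary variation, apply (6) to $\xi+\delta x$, bound the final storage from below with this subgradient, and use (3). With $W_0:=W(x(0),\cdot)$, the result is

$$W_0(\xi(0))+2p(0)^\top\delta x(0)\le W_0(\xi(0)+\delta x(0))+\int_0^T\!\big[s(\delta u,\delta y)+2\delta u^\top(SC\xi-B^\top p)\big]\mathrm dt.$$

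For $\delta u=0$ the integral is nonpositive, so $2p(0)$ is a subgradient. For $\delta x(0)=0$ the term linear in $\delta u$ must vanish, which gives (9). ∎

**Lemma 6 (Invariant splitting).** *Assume A1–A3 and (7). There are smooth complementary distributions $\mathcal N$ and $\mathcal K$, and a smooth symmetric tensor $M_0\succeq0$ with kernel $\mathcal K$, with the following properties.*

*(a) Every transition map preserves $\mathcal N$, $\mathcal K$ and $M_0$.*

*(b) For all $(x,u)$ and $\xi\in\mathcal N(x)$, we have $RC\xi=0$ and $SC\xi=B^\top M_0\xi$.*

*(c) $W(x,\eta)\ge\eta^\top M_0(x)\eta$ for all $\eta$.*

*(d) The projection $\Pi(x)$ onto $\mathcal N(x)$ along $\mathcal K(x)$ is a limit of monodromies of loops at $x$.*

**Proof.** *Step 1: definition of $\mathcal N$.* Let $L(x)$ be the linear space of initial values $(\xi(0),p(0))$ for which (9) holds along *every* trajectory from $x$. Along a regular loop, $\xi=0$ forces $p=0$, and by A3, $p=0$ forces $\xi=0$. Hence

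$$L(x)=\{(\xi,\Lambda(x)\xi):\xi\in\mathcal N(x)\}$$

for a subspace $\mathcal N(x)$ and an injective linear map $\Lambda(x)$ defined on it.

For a trajectory from $x$ to $x'$, concatenation shows that $(\Phi,\Phi^{-\top})$ maps $L(x)$ into $L(x')$. By A1, the dimension $r$ of $L$ is therefore constant, and this map is onto. Applying it to the family in Lemma 18 shows that $L$, and hence $\mathcal N$ and $\Lambda$, are smooth.

*Step 2: characterization of $\mathcal N$.* Call a vector at $x$ *neutral* if $W$ is constant along its free variation, for every trajectory from $x$. It suffices to check that no loop decreases $W$, because every trajectory extends to a loop. We claim that $\mathcal N(x)$ is the set of neutral vectors.

A monodromy $\Phi$ at $x$ is nonexpansive in the norm $\sqrt{W(x,\cdot)}$, and $\Lambda\Phi=\Phi^{-\top}\Lambda$ on $\mathcal N$. If $\lambda$ is an eigenvalue of $\Phi|_{\mathcal N}$, then both $\lambda$ and $1/\lambda$ are eigenvalues of $\Phi$, so $|\lambda|=1$. Thus $\Phi|_{\mathcal N}$ maps the unit ball of $\mathcal N$ into itself and preserves its volume. It is therefore an isometry, and all vectors in $\mathcal N$ are neutral.

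Conversely, let $\xi$ be neutral. Apply Lemma 5 to a fixed regular loop at $x$, with monodromy $\Phi$, followed by an arbitrary trajectory. The restriction of (9) to the loop determines $p(0)$, so $p(0)$ does not depend on the continuation. Hence $(\Phi\xi,\Phi^{-\top}p(0))\in L(x)$. Since $(\Phi,\Phi^{-\top})$ is invertible and maps $L(x)$ onto itself, also $(\xi,p(0))\in L(x)$. This proves the claim. It also shows that $2\Lambda\xi$ is a subgradient of $W$ at every $\xi\in\mathcal N$.

*Step 3: the metric.* The subgradient property and homogeneity give $W(x,\xi)=\xi^\top\Lambda\xi$ on $\mathcal N$. The restriction of $W(x,\cdot)$ to $\mathcal N$ is thus differentiable. Comparing its derivative with the subgradient gives $\eta^\top\Lambda\xi=\xi^\top\Lambda\eta$ for $\xi,\eta\in\mathcal N$. So $\Lambda$ defines an inner product on $\mathcal N$.

Let $\mathcal K$ be the annihilator of $\Lambda\mathcal N$. It is complementary to $\mathcal N$, and $M_0:=\Lambda\Pi$ is symmetric and positive semidefinite, with kernel $\mathcal K$. Property (a) follows from the invariance of $L$. Property (b) is (9) at $t=0$ for constant inputs. Property (c) is the subgradient inequality at $\Pi\eta$.

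*Step 4: contraction of $\mathcal K$.* We use a compact semigroup argument in the manner of Jacobs, de Leeuw and Glicksberg [7]. The closure $\mathcal G$ of the set of monodromies at $x$ is a compact semigroup. Its elements preserve $\mathcal K$ and act orthogonally on $\mathcal N$.

Given $\eta\in\mathcal K$, choose $\Psi\in\mathcal G$ minimizing $W(x,\Psi\eta)$. No loop can decrease this value, so $\Psi\eta$ is neutral. Hence $\Psi\eta\in\mathcal N\cap\mathcal K=\{0\}$. For a basis $\eta_1,\eta_2,\dots$ of $\mathcal K$, choose successively $\Psi_1\eta_1=0$, $\Psi_2\Psi_1\eta_2=0$, and so on. The final product vanishes on $\mathcal K$ and is orthogonal on $\mathcal N$. A sequence of its powers therefore converges to $\Pi$, which proves (d). ∎

### 3.3 Regional decomposition

Lemma 6 splits the variations. We now show that it splits the nonlinear system itself.

**Theorem 7 (Regional Foster decomposition).** *Let $\Sigma$ satisfy A1–A3 and be incrementally or differentially dissipative. Then every state has a neighborhood with coordinates $(\zeta,z)\in\mathbb R^r\times\mathbb R^{n-r}$ in which*

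$$\dot\zeta=J\zeta+b(u),\qquad \dot z=f_2(z,u),\qquad y=c(u)\zeta+h_2(z,u),\tag{10}$$

*where $J=-J^\top$, $Sc=(\partial_ub)^\top$ and $Rc=0$. The objects $r$, $J$, $c$ and $\partial_ub$ are the same for all these neighborhoods, and the differentials $\mathrm d\zeta$ agree on overlaps. Moreover:*

*(i) Every loop of duration $T$ has the eigenvalues of $e^{JT}$ among its Floquet multipliers. Every trajectory extends to a loop whose other $n-r$ multipliers lie in the open unit disk.*

*(ii) If $f$ is affine in $u$, then $b$ is affine and $c$ is constant.*

**Proof.** *Step 1: product coordinates.* For sections $X,X'$ of $\mathcal K$ and $Y,Y'$ of $\mathcal N$, put

$$\tau_1(X,X')=\Pi[X,X'],\qquad \tau_2(Y,Y')=(I-\Pi)[Y,Y'],\qquad \tau_3(X,Y,Y')=(\mathcal L_XM_0)(Y,Y'),$$

where $\mathcal L_X$ is the Lie derivative. These expressions depend only on the values of their arguments at the point considered. For $\tau_3$, this uses $M_0X=0$. By Lemma 6(a), every monodromy $\Phi$ at $x$ satisfies

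$$\tau_1(\Phi X,\Phi X')=\Phi\tau_1(X,X'),\quad \tau_2(\Phi Y,\Phi Y')=\Phi\tau_2(Y,Y'),\quad \tau_3(\Phi X,\Phi Y,\Phi Y')=\tau_3(X,Y,Y').$$

By Lemma 6(d), we may substitute $\Phi=\Pi$. This gives $\tau_1=0$, $\tau_2=0$ and $\tau_3=0$.

Both distributions are thus integrable. By Frobenius' theorem there are local *product charts* $(w,z)$, defined on boxes, in which $\partial_w$ spans $\mathcal N$ and $\partial_z$ spans $\mathcal K$. Since $\tau_3=0$, the tensor $M_0$ is a Riemannian metric in the variable $w$ alone. The flow of $f(\cdot,u)$ preserves both distributions, so

$$f=(f_1(w,u),f_2(z,u)).$$

*Step 2: parallel vector fields.* This flow also preserves $M_0$, so $f_1(\cdot,u)$ is a Killing field for each $u$. The Killing equation is linear, hence $\partial_{u_i}f_1$ is a Killing field too. By Lemma 6(b), it is also the $M_0$-gradient of $w\mapsto(Sh)_i(w,z,u)$. The covariant derivative of a Killing field is skew-adjoint, and that of a gradient is self-adjoint [12]. Therefore $\partial_{u_i}f_1$ is parallel.

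Let $\mathcal P$ be the space of global sections of $\mathcal N$ that, in every product chart, are independent of $z$ and parallel in $w$. It contains the columns of $\Pi B(\cdot,u)$ for every $u$. It is invariant under $[f(\cdot,u),\,\cdot\,]$, because local isometries preserve parallel fields. Inner products of its elements are constant, since $\mathcal X$ is connected by A1. In particular, $\dim\mathcal P\le r$.

Let the columns of $E(x)$ be an orthonormal basis of $\mathcal P$, and define $J(u)$ by

$$[f(\cdot,u),E]=-EJ(u).$$

Then $E(x(t))a(t)$ is a free variation whenever $\dot a=J(u)a$. As free variations preserve $M_0$, the matrix $J(u)$ is skew-symmetric. Furthermore, the distribution $\operatorname{im}E\oplus\mathcal K$ is invariant under free variations and contains $\operatorname{im}B$. It therefore contains every variation with $\delta x(0)=0$. By A2, it has dimension $n$, so $\dim\mathcal P=r$.

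*Step 3: the normal form.* Parallel fields commute. We can thus replace $w$ by coordinates $\zeta$ with $E=\partial_\zeta$ and $\mathrm d\zeta=E^\top M_0$. Then $\partial_\zeta f_1=J(u)$. The parallel field $\partial_{u_i}f_1$ is independent of $\zeta$, so $J$ is independent of $u$, and $f_1=J\zeta+b(u)$.

The entries of $\partial_ub=E^\top M_0B$ are inner products in $\mathcal P$, so they do not depend on the chart. Lemma 6(b) reads

$$SCE=(\partial_ub)^\top,\qquad RCE=0.$$

By A3, these equations determine $c:=CE=\partial_\zeta h$ as a function of $u$ alone. This proves (10) and (ii).

Finally, $\Phi E=Ee^{JT}$ for every loop. Given a trajectory, close it to a loop by A1, and append a loop whose monodromy is close to $\Pi$. The resulting monodromy has norm less than one on $\mathcal K$. This proves (i). ∎

By (i), $r$ is the least number of multipliers that a loop can have on the unit circle. It does not depend on the supply or storage function.

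**Remark 8 (State-dependent metrics).** Let $\delta x^\top M(x)\delta x$, with $M\succ0$, be a differential storage function, as sought by the matrix inequality of [18, Thm. 5]. The volume argument in Lemma 6 shows that it is conserved along free variations in $\mathcal N$. The proof of Lemma 5, applied to this storage function, then gives $(\xi,M\xi)\in L$ for $\xi\in\mathcal N$. Hence $M=\operatorname{diag}(I,M_2)$ in the coordinates (10). On the lossless part, the metric is unique and flat.

### 3.4 Global decomposition

For forward complete systems the decomposition is global. Its lossless part is then linear in the input as well, even if $f$ is not affine in $u$.

**Theorem 9 (Global Foster decomposition).** *Let $\Sigma$ be forward complete and satisfy A1–A3. The following are equivalent.*

*(i) $\Sigma$ is incrementally dissipative.*

*(ii) $\Sigma$ is differentially dissipative.*

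*(iii) There is a diffeomorphism $x\mapsto(\zeta,z)$ from $\mathcal X$ onto $\mathbb R^r\times\mathbb R^{n-r}$ that turns $\Sigma$ into the parallel connection $y=y_1+y_2$ of*

$$\begin{aligned}\Sigma_1:&\quad\dot\zeta=J\zeta+G(u-\bar u),& y_1&=H\zeta,\\ \Sigma_2:&\quad\dot z=f_2(z,u),& y_2&=h_2(z,u).\end{aligned}\tag{11}$$

*Here $\bar u\in\mathcal U$ is constant, $J=-J^\top$, $SH=G^\top$ and $RH=0$, and $\Sigma_2$ is incrementally dissipative and forgetting.*

**Proof.** For a system of the form (11), the relations between $J$, $G$ and $H$ give

$$s(\delta u,\delta y)=\tfrac{\mathrm d}{\mathrm dt}\|\delta\zeta\|^2+s(\delta u,\delta y_2).\tag{12}$$

The same identity holds for differences of trajectories. So (iii) implies (i), with storage function $\|\zeta-\tilde\zeta\|^2+V_2(z,\tilde z)$, where $V_2$ is a storage function of $\Sigma_2$. Lemma 4 shows that (i) implies (ii). Now assume (ii).

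*Step 1: a global product on the universal cover.* At a fixed state, the integral curves of the fields $Ev$, $\|v\|=1$, exist for a common time $\varepsilon>0$. Every transition map is defined on all of $\mathcal X$ and carries $Ev$ to $Ee^{JT}v$. By A1, the same $\varepsilon$ works at every state. The fields $Ev$ are therefore complete.

Lift the system, $E$ and $W$ to the universal cover $\tilde{\mathcal X}$. There the closed form $E^\top M_0$ has a global primitive $\zeta$. The commuting columns of $E$ generate an action $\psi$ of $\mathbb R^r$ with $\zeta\circ\psi_v=\zeta+v$. With $\mathcal Z:=\zeta^{-1}(0)$, the map $(v,z)\mapsto\psi_v(z)$ is a diffeomorphism from $\mathbb R^r\times\mathcal Z$ onto $\tilde{\mathcal X}$. Thus $\mathcal Z$ is connected, and (10) holds on this whole product.

*Step 2: linearity in the input.* Applying (7) with $\delta u\equiv v$ on a vanishing interval gives

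$$0\le s(v,Dv)=s\big(v,(\partial_uh_2)v\big)+2\sum_k\zeta_k\,v^\top(\partial_u^2b_k)\,v.$$

As $\zeta$ ranges over all of $\mathbb R^r$, the second derivatives vanish. So $b(u)=Gu+b_0$, and $c=H$ is constant. The differential form is now independent of $\zeta$. By forward completeness, so is $W$.

*Step 3: global attraction.* Let $\varrho$ be the path distance on $\mathcal Z$ defined by the norms $\sqrt W$ restricted to $\mathcal K$. By the local bounds in Lemma 4, it induces the manifold topology. The $z$-components of transition maps are nonexpansive for $\varrho$. A deck transformation commutes with the transition maps and preserves $E$, $\mathrm d\zeta$ and $W$. It therefore has the form

$$\sigma(\zeta,z)=(\zeta+v_\sigma,\sigma_2(z)),$$

where $\sigma_2$ is an isometry for $\varrho$.

Take any loop in $\mathcal X$ with $n-r$ multipliers in the open unit disk. Let $\tilde x_0=(\zeta_0,z_0)$ lift its initial state, and let $\tilde\phi$ be its lifted transition map. Then $\tilde\phi(\tilde x_0)=\sigma_0(\tilde x_0)$ for a deck transformation $\sigma_0$. The map $\chi:=\sigma_0^{-1}\tilde\phi$ fixes $\tilde x_0$. Its $z$-component $\chi_2$ is nonexpansive and has $z_0$ as an exponentially stable fixed point.

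The basin of attraction of $z_0$ is open. It is also closed. Indeed, a point within distance $\varepsilon$ of the basin is eventually mapped within $2\varepsilon$ of $z_0$, and so belongs to the basin if $\varepsilon$ is small. Hence $\chi_2^k(z)\to z_0$ for all $z\in\mathcal Z$. By nonexpansiveness, the convergence is uniform on compact sets.

*Step 4: the cover is trivial.* For any deck transformation $\sigma$,

$$\chi^k(\sigma\tilde x_0)=\sigma_0^{-k}\sigma\sigma_0^k\,\tilde x_0.$$

The $z$-component of the left side tends to $z_0$. The $\zeta$-component of the right side is $\zeta_0+v_\sigma$. All these points lie in the fiber of $\tilde x_0$, which is closed and discrete, so they equal $(\zeta_0+v_\sigma,z_0)$ for large $k$.

Points in one fiber produce the same output under every input, so $He^{Jt}v_\sigma\equiv0$. Regularity gives $v_\sigma=0$. A conjugate of $\sigma$ then fixes $\tilde x_0$, and so $\sigma$ is the identity. Thus $\tilde{\mathcal X}=\mathcal X$. Step 3 and Theorem 7(i) now show that $\Sigma_2$ is forgetting.

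Averaging the $\zeta$-equation over a loop gives $J\bar\zeta+G\bar u+b_0=0$, with $\bar u\in\mathcal U$ by convexity. A shift of $\zeta$ yields the first line of (11).

*Step 5: $\mathcal Z$ is Euclidean.* We argue as in [20]. A compact set $\mathcal C\subset\mathcal Z$ is mapped into a coordinate ball by some $\chi_2^k$. Multiply $f_2$ by a compactly supported function that equals one on the trajectories from $\mathcal C$ during these $k$ periods. The modified transition map is a diffeomorphism of $\mathcal Z$, and the preimage of the ball contains $\mathcal C$.

The Brown–Stallings theorem [14] states that a manifold is diffeomorphic to Euclidean space if each of its compact subsets lies in an open set diffeomorphic to that space. Hence $\mathcal Z\cong\mathbb R^{n-r}$.

*Step 6: dissipativity of $\Sigma_2$.* If $\delta x(0)=0$, then Lemma 6(c), (6) and (12) give

$$\|\delta\zeta(T)\|^2\le W(x(T),\delta x(T))\le\|\delta\zeta(T)\|^2+\int_0^Ts(\delta u,\delta y_2)\,\mathrm dt.$$

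So $\Sigma_2$ satisfies (7). It inherits A1, A2 and forward completeness, and Lemma 4 gives it a differential storage function $W_2$.

We finish with the path integration of [18, Thm. 6]. Let $V_2(z,\tilde z)$ be the infimum of $\int_0^1W_2(\gamma,\gamma')\,\mathrm d\lambda$ over smooth paths $\gamma$ from $\tilde z$ to $z$. By Lemma 4, the integrand is measurable and bounded. Apply the input $\tilde u+\lambda(u-\tilde u)$ from $\gamma(\lambda)$, and integrate (6) over $\lambda$. Since $s$ is concave in its second argument,

$$\int_0^1s(u-\tilde u,\partial_\lambda y_2)\,\mathrm d\lambda\le s(u-\tilde u,y_2-\tilde y_2).$$

The final states form a path from $\tilde z(T)$ to $z(T)$. Taking the infimum over $\gamma$ gives (5) for $V_2$. ∎

**Remark 10 (Stability).** Under its assumptions, Theorem 9 sharpens the link between dissipativity and stability discussed in [18, Rem. 11]: the only obstruction to forgetting is a lossless LTI system in parallel. If $R\prec0$, then $H=0$, and A2 gives $r=0$. Incremental dissipativity with the $\mathcal L_2$-gain supply function therefore implies forgetting. The theorem also excludes all state spaces not diffeomorphic to $\mathbb R^n$, such as the cylinder of a freely rotating joint.

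## 4 Passivity analysis via the decomposition

We now take $s(u,y)=2u^\top y$. In physical models, lossless modes arise from the structure of the equations, regardless of the amount of damping. The decomposition then yields identities that can be checked without searching for a storage function.

### 4.1 Balance laws

A *balance law* is a smooth function $\mu$ on $\mathcal X$ whose rate of change depends only on the input, that is, $\mathrm d\mu\,f(x,u)=a(u)$. Total charge, mass and momentum are typical examples.

**Corollary 11 (Balance laws induce symmetries).** *Let $\Sigma$ satisfy A1 and A2 and be incrementally passive. For every balance law there is a constant $v\in\ker J$ with $\mathrm d\mu=v^\top\mathrm d\zeta$. The vector field $Y=Ev$ satisfies*

$$[f(\cdot,u),Y]=0,\qquad CY=(\partial_ua)^\top,\qquad \mathrm d\mu\,Y=\|v\|^2.$$

**Proof.** For every transition map, $\mu\circ\phi-\mu$ is constant. Hence $\mathrm d\mu\,\Phi=\mathrm d\mu$ for all monodromies, and $\mathrm d\mu\,\Pi=\mathrm d\mu$ by Lemma 6(d). So $\mathrm d\mu=v(x)^\top\mathrm d\zeta$, and $v(x(T))=e^{JT}v(x(0))$ along trajectories.

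The trajectories in Lemma 18 share their initial state and duration, and their endpoints fill a neighborhood. Thus $v$ is locally constant, hence constant, and $Jv=0$. It follows that $a=v^\top b$. The three identities can now be read from (10). ∎

### 4.2 Mechanical ports

When the output is a velocity, there is a lossless zero at the origin instead of a pole. Feedback through an integrator converts it into a balance law.

**Corollary 12 (Hooke's law).** *Suppose that $y=\frac{\mathrm d}{\mathrm dt}q(x)$ for a smooth map $q$, and that $\Sigma$ is incrementally passive near an equilibrium with controllable and observable linearization. Then there is a constant symmetric matrix $\Gamma$ with the following property. For every trajectory $(x,u)$ sufficiently close to the equilibrium, with $u\in\mathcal C^1$, and every sufficiently small constant $e$, there is a trajectory with input $u+e$ and position $q(x)+\Gamma e$.*

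**Proof.** Consider the system with state $(x,u)$, input $w$, output $u$, and dynamics

$$\dot x=f(x,u),\qquad \dot u=w-h(x,u).$$

It is incrementally passive with storage function $V_\Delta+\|u-\tilde u\|^2$. By the Hautus test, its linearization is controllable and observable, so Remark 3 applies. The functions $\mu_i=u_i+q_i(x)$ are balance laws, with $\dot\mu_i=w_i$.

Corollary 11 gives symmetries $Y_i=Ev_i$ such that $\mathrm du_j\,Y_i=\delta_{ij}$ and $\mathrm d\mu_j\,Y_i=v_j^\top v_i$. The time-one flow of $\sum_ie_iY_i$ maps trajectories to trajectories. It shifts $u$ by $e$ and $q$ by $\Gamma e$, where $\Gamma_{ji}=v_j^\top v_i-\delta_{ij}$. ∎

The corollary allows underactuation and arbitrary internal dynamics. In the fully actuated case it leads to a complete classification. Consider

$$\mathcal M(q)\ddot q+k(q,\dot q)=u,\qquad y=\dot q,\tag{13}$$

where $\mathcal M=\mathcal M^\top\succ0$, and $k$ is any smooth function collecting the Coriolis, potential and friction forces.

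**Corollary 13 (Incrementally passive mechanical systems).** *Let $\partial_qk(q_{\mathrm e},0)$ be nonsingular. Then (13) is incrementally passive near the forced equilibrium at $q_{\mathrm e}$ if and only if, near this equilibrium, $\mathcal M$ is constant and*

$$k(q,\dot q)=K_0q+d(\dot q),$$

*with $K_0=K_0^\top\succ0$ constant and $d$ monotone.*

**Proof.** For sufficiency, use the constant metric $\operatorname{diag}(K_0,\mathcal M)$.

For necessity, Corollary 12 gives

$$\mathcal M(q+\Gamma e)a+k(q+\Gamma e,v)=\mathcal M(q)a+k(q,v)+e$$

for all $(q,v,a)$ near $(q_{\mathrm e},0,0)$ and all small $e$. Differentiating in $e$ shows that $\Gamma$ is invertible and that $\partial_q(\mathcal Ma+k)=\Gamma^{-1}=:K_0$. So $\mathcal M$ is constant, and $k=K_0q+d(v)$. Inequality (7) becomes

$$\big[\delta\dot q^\top\mathcal M\,\delta\dot q+\delta q^\top K_0\,\delta q\big]_{t=T}+2\int_0^T\delta\dot q^\top\,\partial_vd(\dot q)\,\delta\dot q\,\mathrm dt\ge0.$$

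At the equilibrium, move $\delta q$ ever more slowly from zero to an arbitrary value. This gives $K_0\succeq0$, and hence $K_0\succ0$. Next, take $\delta q$ of fixed direction, supported in a shrinking interval around a time at which $\dot q=v$. This gives $\partial_vd(v)+\partial_vd(v)^\top\succeq0$. ∎

Thus, near such an equilibrium of (13), the constant-metric passivity test of [18] is necessary as well as sufficient.

### 4.3 Zero dynamics

Classical synthesis also extracts the lossless poles of the inverse system, including its pole at infinity. The following nonlinear counterpart requires unbounded inputs.

**Theorem 14 (Decomposition of the inverse).** *Let $\dot x=f_0(x)+g(x)u$, $y=h(x)$, with $\mathcal U=\mathbb R^m$, satisfy A1 and A2 and be incrementally passive. Suppose that the columns of $g$ are complete and pointwise independent. Then $K:=\mathrm dh\,g$ is constant, symmetric and positive definite. Moreover, there is a diffeomorphism $x\mapsto(y,\eta)$ onto a product $\mathbb R^m\times\hat{\mathcal X}$ such that*

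$$K^{-1}\dot y=u-w,\qquad \hat\Sigma:\quad\dot\eta=\hat f(\eta,y),\quad w=\hat h(\eta,y).\tag{14}$$

*The system $\hat\Sigma$, with input $y$ and output $w$, satisfies A1 and A2 and is differentially passive. Hence Theorem 7 applies to it, and so does Theorem 9 if $\hat\Sigma$ is forward complete.*

**Proof.** See Appendix B. ∎

If $u$ is a current and $\hat\Sigma$ is forward complete, the port therefore consists of three parallel branches: a linear capacitor, a linear lossless network, and a forgetting nonlinear load.

## 5 Examples

The first two examples apply the results, and the third shows their limits.

**Example 15.** The second example in the extended version of [18] is the Duffing oscillator

$$\ddot q+a\dot q+bq+cq^3=u,\qquad y=\dot q,$$

with $a,b,c>0$. It is shown there, by simulation, that one particular storage function does not certify incremental passivity. Corollary 13 shows that no storage function does. This holds for every damping $a$, and on every neighborhood of every forced equilibrium. The same conclusion applies to any system (13) whose inertia is not locally constant at an equilibrium with nonsingular stiffness, whatever friction is added. ◀

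**Example 16.** Connect two capacitors through a nonlinear resistor, and feed the first through a series resistance $\rho\ge0$:

$$\dot q_1=u-\varphi\big(e_1(q_1)-e_2(q_2)\big),\qquad \dot q_2=\varphi\big(e_1(q_1)-e_2(q_2)\big),\qquad y=e_1(q_1)+\rho u.$$

The smooth functions $e_1$, $e_2$ and $\varphi$ vanish at zero and have positive derivatives. The linearization at the origin is then minimal, and $q_1+q_2$ is a balance law.

Suppose that the circuit is incrementally passive near the origin. Corollary 11 gives a symmetry $Y=(Y_1,Y_2)$ with $e_1'Y_1=1$ and $Y_1+Y_2$ constant. Since $Y$ commutes with $\partial_uf=\partial_{q_1}$, both $e_1'$ and $Y$ are constant. Then $AY=0$ gives $e_2'Y_2=1$. Both capacitors are thus linear near the origin, however large $\rho$ is.

The resistor can remain nonlinear. For $e_i(q)=q$, the coordinates $\zeta=(q_1+q_2)/\sqrt2$ and $z=(q_1-q_2)/\sqrt2$ give

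$$\dot\zeta=\tfrac1{\sqrt2}u,\qquad \dot z=-\sqrt2\,\varphi(\sqrt2z)+\tfrac1{\sqrt2}u,\qquad y=\tfrac1{\sqrt2}(\zeta+z)+\rho u.$$

This is (11) with $r=1$. ◀

**Example 17.** Each of the following scalar systems is incrementally passive with storage function $(x-\tilde x)^2$.

(a) The system $\dot x=u^2$, $y=2ux$ on $x>0$ is forward complete and satisfies A2. It is not forgetting, and it is not linear in any coordinates. So A1 cannot be dropped from Theorem 9.

(b) The system $\dot x=u+u^2$, $y=(1+2u)x+2u$ on $|x|<1$, $|u|<1$ satisfies A1 and A2. So the map $b$ in Theorem 7 need not be affine.

(c) Let $\varphi$ be smooth, nondecreasing, zero on $[-1,1]$ and not identically zero. The system $\dot x=-\varphi(x)+u$, $y=x$ on $\mathbb R$, with $\mathcal U=\mathbb R$, has $r=0$ and a continuum of equilibria for $u=0$. So forgetting cannot be replaced by convergence under every input. ◀

## 6 Conclusions

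We have shown that the Foster decomposition extends to smooth, minimal, forward complete systems that are incrementally dissipative with a supply function satisfying A3. The lossless part is an LTI system, and all nonlinearity is confined to a forgetting system in parallel with it. A regional version holds around any equilibrium with a minimal linearization. It shows that the failure of convex passivity tests for nonlinear springs and inertias is a property of these systems, which no richer class of storage functions can remove.

Three questions remain open: whether the smoothness assumption can be lowered to $\mathcal C^1$, whether Brune's extraction of lossless sections has a nonlinear counterpart, and whether weakly damped modes are nearly linear in a quantitative sense.

## A Regular loops

**Lemma 18.** *Under A1 and A2, there is a regular loop at every state $x$. It belongs to a family of trajectories from $x$, all of the same duration and parametrized by small $\theta\in\mathbb R^n$, with the following properties. The endpoint map $\theta\mapsto x_\theta$ is a diffeomorphism onto a neighborhood of $x$, and the derivative $\Phi_\theta$ of the transition map at $x$ is smooth in $\theta$.*

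*Furthermore, if a system has an equilibrium with controllable and observable linearization, then its restriction to some open neighborhood of the equilibrium state satisfies A1 and A2.*

**Proof.** Connect $x$ to the start of a regular trajectory, and the end of that trajectory back to $x$. This loop is regular, because free variations and adjoint solutions that vanish at one time vanish identically. Choose $\delta u_1,\dots,\delta u_n$ that steer $\delta x$ from zero to a basis. The inputs $u+\sum_i\theta_i\,\delta u_i$ give the required family, by smooth dependence on parameters and the inverse function theorem.

For the last claim, let $\mathcal X_0$ be the union of all loops through the equilibrium state $x_{\mathrm e}$. By the linear test for local controllability, applied forward and backward in time, $\mathcal X_0$ contains a neighborhood of $x_{\mathrm e}$. For any $x\in\mathcal X_0$, the transition maps that take $x_{\mathrm e}$ to $x$ and $x$ to $x_{\mathrm e}$ are local diffeomorphisms. Hence $\mathcal X_0$ contains a neighborhood of $x$, and is open. It satisfies A1 by construction, and the constant trajectory is regular. ∎

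## B Detailed proof of Theorem 14

Apply $u=0$ and $\delta u=v/\varepsilon$ on $[0,\varepsilon]$, and let $\varepsilon\to0$. Inequality (6) and lower semicontinuity give

$$W(x,\xi+gv)\le W(x,\xi)+2v^\top\mathrm dh\,\xi+v^\top K(x)v.\tag{15}$$

Replacing $(\xi,v)$ by $(\xi+gv,-v)$ shows that equality holds. With $\xi=0$ we get $v^\top Kv=W(x,gv)>0$ for $v\ne0$. With $\xi=gv'$ we then get $K=K^\top$. Equality in (15) also shows that every subgradient $2p$ at $(x,\xi)$ satisfies

$$p^\top g_i=\mathrm dh_i\,\xi,\qquad i=1,\dots,m.\tag{16}$$

Next, apply $u=v/\varepsilon$ and $\delta u=0$ on $[0,\varepsilon]$. The same limit shows that the flow of $gv$ does not increase $W$. As $v$ can be replaced by $-v$, this flow preserves $W$, and so it transports subgradients to subgradients. We may therefore differentiate (16) along the flow of $g_k$, which gives

$$p^\top[g_k,g_i]=\mathrm dK_{ik}\,\xi.$$

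The left side is antisymmetric in $(i,k)$ and the right side is symmetric, so both vanish. Thus $K$ is constant. Choosing $\xi=[g_k,g_i](x)$ gives $W(x,\xi)=p^\top\xi=0$, so the columns of $g$ commute.

The columns of $gK^{-1}$ generate an action of $\mathbb R^m$ that translates $h$. This identifies $\mathcal X$ with $\mathbb R^m\times\hat{\mathcal X}$, where $\hat{\mathcal X}=h^{-1}(0)$. In these coordinates $g=(K,0)$. Writing $f_0=(-K\hat h,\hat f)$ gives (14).

Trajectories and variations of $\Sigma$ project to those of $\hat\Sigma$. This gives A1, and controllability along the projection of a regular trajectory. A variation of $\hat\Sigma$ with $\delta y\equiv0$ and $\delta w\equiv0$ is a free variation of $\Sigma$ with zero output. So observability is inherited as well, and A2 holds.

Finally, let $y$ and $\delta y$ be smooth, with $\delta y(0)=\delta y(T)=0$, and let $\delta\eta(0)=0$. Defining $u$ and $\delta u$ by (14), we obtain from (7) that

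$$\int_0^T\delta y^\top\delta w\,\mathrm dt=\int_0^T\delta y^\top\delta u\,\mathrm dt\ge0.$$

Piecewise continuous $y$ and $\delta y$ are bounded almost-everywhere limits of such signals, and the corresponding $\eta$ and $\delta\eta$ converge uniformly. So $\hat\Sigma$ satisfies (7), and it is differentially passive by Lemma 4. ∎
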